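# Bayesian Cramér–Rao Bound versus MMSE for One-Bit Measurements in Correlated Noise: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score neural networks have made the Bayesian Cramér–Rao bound (BCRB) computable for one-bit measurements in correlated Gaussian noise, and the learned bound indicates that correlation helps. We determine when the bound reflects the achievable error. For a Gaussian mixing matrix and an arbitrary nonsingular noise covariance, we give an explicit formula for the minimum mean squared error (MMSE), up to factors independent of the numbers of sensors and parameters. The formula reveals a threshold. Suppose that $m$ snapshots are taken and that a fraction $1-\rho$ of each sensor's noise power is white. If $\rho<m/(m+1)$, the BCRB has the order of the MMSE, whatever the remaining covariance. If $\rho>m/(m+1)$ and the noise is equicorrelated, the BCRB of $n$ sensors still decays as $1/n$, but the MMSE decays as $n^{-m(1-\rho)/\rho+o(1)}$. We find its exact asymptotics, including the constant. Equicorrelated noise turns out to be nearly the most favorable noise for the bound and, up to a constant, the least favorable for the MMSE. We also show that the Jacobian of the posterior score gives the correct order on both sides of the threshold.

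## I. Introduction

The Bayesian Cramér–Rao bound (BCRB) [2] and its non-Bayesian counterpart are standard benchmarks for coarsely quantized systems [3], [4]. Comparing two systems through a bound presumes that the bound follows the minimum mean squared error (MMSE), at least in order of magnitude. For one-bit measurements in correlated Gaussian noise this is hard to check, because the likelihood is a high-dimensional orthant probability.

Recently, Habi, Messer and Bresler [1] computed the BCRB of this model by learning its score from data. They observed that, at intermediate signal-to-noise ratio (SNR), the bound falls as the common correlation $\rho$ of the noise rises. They also observed that at $\rho=0.9$ a neural approximation of the MMSE estimator does not always reach the bound, and suggested that the estimator could be improved. This raises a question. *Can any estimator realize the gain that the bound attributes to correlation?*

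Existing results do not answer it. With independent noise, error rates [7] and high-dimensional limits of the MMSE [8] are known, and the curvature of the probit likelihood has been studied [9]. The one-bit MMSE has closed forms in special cases and is otherwise evaluated numerically [5]. The closest work on the bound is [6], whose simulations show that the BCRB can misrepresent mixed-resolution systems. It is also classical that a bound loosens when the information is averaged before it is inverted [2], [10], [11]. To our knowledge, the order of the MMSE under a general noise covariance was not known.

In this work we determine that order. The obstruction is saturation: a large common noise component can force almost all bits to agree. The exponent $(1-\rho)/\rho$ of the corresponding orthant probability is known [12]. The main difficulty is to show that saturation is the *only* obstruction, even when the colored noise has as many unknown components as there are bits.

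Our contributions are the following.

- We give a non-asymptotic MMSE formula, valid up to constants for every nonsingular covariance and all offsets. It shows that revealing the colored noise would reduce the MMSE by only a constant factor.
- We show that a truncated inverse of the posterior score Jacobian has the same order as the MMSE.
- We locate the threshold at which the BCRB loses the correct order. Beyond it, we find the exact asymptotic MMSE and its exponent in growing dimension.
- We show that the BCRB and the MMSE can rank noise covariances in opposite orders.

Section II gives notation and background, and Section III a short overview. Section IV derives the main tools, and Section V states the results. Section VI treats examples, and Section VII concludes. The proofs are in the Appendix.

## II. Notation and Background

### A. Notation

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $g,g'$ for independent standard Gaussian variables. The all-ones vector is $\mathbf 1$, and $P_\theta$ is the orthogonal projector onto $\theta^\perp$. Positive constants $c,C$ may change from line to line. We write $u_n\sim v_n$ when $u_n/v_n\to1$.

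### B. Measurement Model and Bayesian Cramér–Rao Bound

We use the one-bit model of [1], with $n$ sensors, $m$ snapshots and $d$ parameters:
$$X_{ij}=\operatorname{sign}(a_i^T\theta+b_i+W_{ij}),\qquad i\le n,\quad j\le m. \tag{1}$$

**Assumption II.1.** We have $d\ge2$, and the following objects are independent.

1. The parameter $\theta\sim\mathcal N(0,(s^2/d)I_d)$.
2. The matrix $A$ with rows $a_i^T$, whose entries are i.i.d. $\mathcal N(0,1)$.
3. The noise vectors $W_1,\dots,W_m\sim\mathcal N(0,I_n+R)$, where $R\succeq0$ and $R_{ii}\le\tau^2$ for some $\tau>0$.

Any covariance $\Sigma\succ0$ takes this form after the argument of the sign is divided by $\sqrt{\lambda_{\min}(\Sigma)}$. The norm of $R$ may be as large as $n\tau^2$. The estimator knows $A$ and all the distributions.

Put $r=\|\theta\|$ and write $b+W_j=V_j+\xi_j$, where $V_j\sim\mathcal N(b,R)$ and $\xi_j\sim\mathcal N(0,I_n)$ are independent. The *equicorrelated model* has $R=R_{\rm eq}=\tau^2\mathbf 1\mathbf 1^T$ and a common offset $b_i=b_0$. In it, $V_{ij}=Z_j\sim\mathcal N(b_0,\tau^2)$ for all $i$.

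Let $H=-\nabla^2_\theta\log p(\theta\mid X,A)$ be the negative Jacobian of the posterior score. The Bayesian Fisher information matrix is $F_B=\mathbb E[H\mid A]$, and the BCRB states that
$$\mathcal M\triangleq\mathbb E\|\theta-\mathbb E[\theta\mid X,A]\|^2\ \ge\ \mathcal B\triangleq\mathbb E\operatorname{Tr}F_B^{-1}.$$

### C. Log-Concave Densities

Call a density $e^{-U}$ *regular* if $U$ is $C^2$ and $cI\preceq\nabla^2U\preceq CI$ for some $c,C>0$. We use three known facts.

**(F1)** [13, Thms. 4.1 and 4.2] If $e^{-U(x,z)}$ is regular, so is its marginal $e^{-\bar U(x)}$, and
$$\mathbb E[U_{xx}-U_{xz}U_{zz}^{-1}U_{zx}\mid x]\preceq\nabla^2\bar U(x)\preceq\mathbb E[U_{xx}\mid x].$$

**(F2)** [14, Sec. 5] A real log-concave variable $T$ of variance $\sigma^2$ has density at most $1/\sigma$. It satisfies $\mathbb ET^4\le C(\mathbb ET^2)^2$ with a universal $C$.

**(F3)** Let $\psi=-\log\Phi$. Then $0<\psi''<1$, with $\psi''(y)\to1$ as $y\to-\infty$ and $\psi''(y)\sim y\phi(y)$ as $y\to\infty$. The Fisher information of one bit is
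$$\iota(y)=\frac{\phi(y)^2}{\Phi(y)\Phi(-y)}=\Phi(y)\psi''(y)+\Phi(-y)\psi''(-y).$$
Hence there are universal constants such that, for all real $y$,
$$\psi''(y)\ge c_0(1+|y|)e^{-y^2/2},\qquad \iota(y)\le C(1+|y|)e^{-y^2/2}. \tag{2}$$
The function $\iota$ is even. It is log-concave because $(\log\iota)''=\psi''(y)+\psi''(-y)-2$.

## III. The MMSE in Correlated Noise: Overview

A comparator is informative only when its input is near zero. We measure the amount of such activity by
$$\Lambda_j=\sum_{i=1}^n(1+|V_{ij}|)\exp\Big(-\frac{V_{ij}^2}{2(1+r^2)}\Big),\qquad\Lambda=\sum_{j=1}^m\Lambda_j .$$
We will show that the MMSE has the order of each of the two quantities
$$\Psi=\mathbb E\min\Big\{r^2,\frac d\Lambda\Big\},\qquad \mathcal J=\mathbb E\min\{r^2,\operatorname{Tr}H^{-1}\}. \tag{3}$$

Evaluating $\Psi$ requires only Gaussian samples and no orthant probabilities. Evaluating $\mathcal J$ requires only parameter–measurement pairs and the score Jacobian, whose trace already appears in the score matching loss of [1].

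Whether the BCRB is guaranteed to have this order depends on the single number
$$\nu=\frac m{\tau^2}.$$
For an unnormalized covariance one may take $\nu=m\lambda_{\min}(\Sigma)/(\max_i\Sigma_{ii}-\lambda_{\min}(\Sigma))$. The threshold is $\nu=1$.

## IV. Derivation of the MMSE Formula

> **Problem Statement.** Under Assumption II.1, determine $\mathcal M$ up to factors independent of $n$, $d$, $b$ and $R$, and decide when $\mathcal M/\mathcal B$ stays bounded.

### A. Curvature of the Posterior

Write $V_j=b+R^{1/2}z_j$ with standard Gaussian $z_j$, and put $y_{ij}=a_i^T\theta+V_{ij}$. The posterior of $(\theta,z)$ is regular, with potential
$$U=\frac{d}{2s^2}\|\theta\|^2+\frac12\sum_j\|z_j\|^2+\sum_{i,j}\psi(X_{ij}y_{ij})+\text{const}.$$
For $D\in[0,\infty)^n$, define the $d\times d$ matrix $Q(D)$ by
$$u^TQ(D)u=\min_w\Big\{\|w\|^2+\sum_iD_i\,[Au+R^{1/2}w]_i^2\Big\}. \tag{4}$$
It is nondecreasing and concave in $D$. Let $D^{(j)}_i=\psi''(X_{ij}y_{ij})$. The Schur complement of the $z$-block of $\nabla^2U$ is $G=(d/s^2)I+\sum_jQ(D^{(j)})$, so (F1) gives
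$$\mathbb E[G\mid\theta,X,A]\preceq H\preceq(d/s^2)I+mA^TA. \tag{5}$$

### B. From Curvature to Error

The Brascamp–Lieb inequality [13] bounds a variance by the mean inverse curvature. During saturation the curvature is very small on part of the posterior, so we need a truncated version. It is in the spirit of the equivalence between weak and strong concentration for log-concave measures [15].

**Lemma IV.1 (Truncated Brascamp–Lieb Inequality).** *Let $T$ be the $l$-th coordinate under a regular density $e^{-U}$, with variance $\sigma^2$. Put $\zeta=\min\{T^2,[(\nabla^2U)^{-1}]_{ll}\}$. Then*
$$\mathbb P(\zeta<\varepsilon\sigma^2)\le6\sqrt\varepsilon\quad\text{for all }\varepsilon>0,\qquad\text{and}\qquad\sigma^2\le108\,\mathbb E\zeta .$$

### C. From Activity to Curvature

For $M\succeq0$, let $\eta(M)=1/\operatorname{Tr}M^{-1}$, taken to be zero if $M$ is singular. By Cauchy–Schwarz, $\eta(M)=\min\{\operatorname{Tr}B^TMB:\operatorname{Tr}B=1\}$. Thus $\eta$ is concave, nondecreasing and superadditive. For $\alpha>0$, the function $f_\alpha(M)=(1/\alpha+\eta(M))^{-1}$ is therefore convex and nonincreasing, and
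$$\tfrac12\min\{\alpha,\operatorname{Tr}M^{-1}\}\le f_\alpha(M)\le\min\{\alpha,\operatorname{Tr}M^{-1}\}. \tag{6}$$

**Lemma IV.2 (Curvature under Arbitrary Covariance).** *There is a universal $C$ such that, for each $j$ and each $\alpha=\alpha(\theta)>0$,*
$$\mathbb E\big[f_\alpha(Q(D^{(j)}))\,\big|\,\theta,V\big]\le C(1+r^2)^{3/2}\big[\alpha+(1+\tau^2)(1+r^2)\big]\frac d{\Lambda_j}.$$

The weights $D^{(j)}$ depend on $A$, which prevents a direct random matrix calculation. The proof replaces them by a random selection of sensors, chosen so that the selected rows are exactly Gaussian.

Take $\alpha=r^2$ and a snapshot with $\Lambda_j\ge\Lambda/m$. Since $f_{r^2}\le r^2$, we obtain
$$\mathbb E[f_{r^2}(G)\mid\theta,V]\le Cm(1+\tau^2)(1+r^2)^{5/2}\min\{r^2,d/\Lambda\}. \tag{7}$$

## V. Theoretical Results

Assumption II.1 holds throughout this section.

### A. Order of the MMSE and of the BCRB

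**Theorem V.1 (MMSE Formula).** *There are universal constants $c,C$ such that, for all $n,d,m,b$ and $R$,*
$$c\,\Psi\le\mathcal M\le108\,\mathcal J\le C\,m(1+\tau^2)(1+s^2)^{5/2}\,\Psi .$$
*The first inequality holds even if $V$ is revealed to the estimator.*

**Theorem V.2 (Order of the BCRB).** *If $|b_i|\le\beta$ for all $i$, then*
$$\frac{d}{d/s^2+mn}\le\mathcal B\le C(s,\tau,\beta)\min\{1,d/n\}.$$

These theorems are proved in Appendix B. The order of the BCRB does not depend on how the colored noise is correlated across sensors. The MMSE does, through the lower tail of $\Lambda$.

### B. The Threshold

**Theorem V.3 (Below the Threshold).** *Suppose that $|b_i|\le\beta$ for all $i$, and that either $\nu>1$, or $\nu=1$ and $\beta=0$. Then, for all $n,d$ and $R$,*
$$\mathcal B\le\mathcal M\le C(m,s,\tau,\beta)\,\mathcal B .$$

**Theorem V.4 (Beyond the Threshold).** *Consider the equicorrelated model with all parameters except $n$ fixed. Put $\kappa=\tau^{-2}$ and $t_n=\sqrt{2\log n}$. If $\nu<1$, then as $n\to\infty$,*
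$$\mathcal M\sim\frac{\pi d}{\sin\pi\nu}\Big(\frac d{\nu s^2}\Big)^{d/2}\left[\frac{2\sqrt\kappa\,\Gamma(\kappa)\,e^{-\kappa b_0^2/2}\cosh(\kappa b_0t_n)}{(\sqrt{2\pi}\,t_n)^{1-\kappa}}\right]^m\frac{n^{-\nu}}{t_n^{\,d+2}} . \tag{8}$$
*In particular, $\mathcal M/\mathcal B=n^{1-\nu+o(1)}$. If $\nu=1$ and $b_0\ne0$, then again $\mathcal M/\mathcal B\to\infty$.*

Theorems V.3 and V.4 are proved in Appendices C and D. Together they show that the condition in Theorem V.3 cannot be weakened.

The error in (8) comes from rare data sets in which only a bounded number of bits disagree with their snapshot's majority. The rows of those bits form a Poisson process in the limit, as in infinitely imbalanced binary regression [16], [17].

Saturation is most likely when the signal is weak. A weak signal becomes improbable as $d$ grows, and this moves the threshold.

**Theorem V.5 (Growing Dimension).** *Consider the equicorrelated model with $b_0=0$ and fixed $m,s,\tau$. Suppose that $n/d\to\infty$ and $d/\log(n/d)\to\gamma\in[0,\infty]$. Then*
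$$\mathcal M=(d/n)^{\min\{1,\chi(\gamma)\}+o(1)},\qquad\chi(\gamma)=\nu+\frac\gamma2\log\Big(1+\frac{2\nu s^2}\gamma\Big),$$
*where $\chi(0)=\nu$ and $\chi(\infty)=\nu(1+s^2)$.*

### C. Ranking of Noise Covariances

**Theorem V.6 (Reversal).** *Let $b=0$, and let $\mathcal R_n$ be the set of $n\times n$ matrices $R\succeq0$ with all diagonal entries equal to $\tau^2$.*

*(a) For all $n$ and $d$,*
$$\sup_{R\in\mathcal R_n}\mathcal M(R)\le C(m,s,\tau)\,\mathcal M(R_{\rm eq}).$$

*(b) Fix $d$ and let $\bar\iota=\mathbb E\,\iota(rg+\tau g')$. For almost every sequence $a_1,a_2,\dots$,*
$$\liminf_n\inf_{R\in\mathcal R_n}n\operatorname{Tr}F_B(R)^{-1}\ge\frac d{m\bar\iota},\qquad\limsup_n\,n\operatorname{Tr}F_B(R_{\rm eq})^{-1}\le\frac d{d-1}\cdot\frac d{m\bar\iota}.$$

Theorems V.5 and V.6 are proved in Appendices E and F. The same covariance asymptotically minimizes the bound within a factor $d/(d-1)$ and maximizes the MMSE within a constant factor.

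## VI. Measurement Model Examples

### A. Equicorrelated Noise

Let the unnormalized noise have variance $\sigma^2$ and pairwise correlation $\rho$, and let $b=0$. Define the SNR as the mean signal power per sensor divided by $\sigma^2$. Then
$$\tau^2=\frac\rho{1-\rho},\qquad s^2=\frac{\rm SNR}{1-\rho},\qquad\nu=\frac{m(1-\rho)}\rho .$$
For fixed $d$, the BCRB has the order of the MMSE exactly when $\rho\le m/(m+1)$.

We compare this with white noise of the same variance, that is, $R=\tau^2I$. After renormalization, Theorems V.2 and V.3 show that its MMSE has order $1/n$. Since $\iota\le2/\pi$, its information matrix satisfies
$$F_B\preceq\frac d{s^2}I+\frac{2m}{\pi(1+\tau^2)}A^TA .$$

Comparing the planar Gaussian measures of a square and its inscribed disc gives $4\Phi(y)\Phi(-y)\le e^{-y^2/2}$. Hence $\iota(y)\ge\frac2\pi e^{-y^2/2}$, and Jensen's inequality gives $\bar\iota\ge\frac2\pi(1+s^2+\tau^2)^{-1/2}$. By Theorem V.6(b), almost surely,
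$$\limsup_n\frac{\operatorname{Tr}F_B(R_{\rm eq})^{-1}}{\operatorname{Tr}F_B(\tau^2I)^{-1}}\le\frac d{d-1}\sqrt{(1-\rho)(1+{\rm SNR})}.$$

Take $\rho=0.9$ as in [1], with $d=4$ and an SNR of 0 dB. For large arrays, correlation lowers the bound by at least 40%. Yet for every $m\le8$ it *raises* the MMSE by a factor $n^{1-m/9+o(1)}$.

### B. Independent Sensor Groups

Split the array into $q$ equal groups, with equicorrelated noise within each group, independent noise across groups, and $b=0$. Then $\Lambda$ has the same law as in the equicorrelated model with $n/q$ sensors and $mq$ snapshots. By Theorem V.1, the two models have MMSEs of the same order for fixed $q$.

For fixed $d$, the threshold therefore becomes $mq\ge\rho/(1-\rho)$. With one snapshot and $\rho=0.9$, nine groups restore the rate $1/n$, and eight do not.

## VII. Conclusions

We determined the order of the MMSE for one-bit measurements under an arbitrary nonsingular Gaussian noise covariance. The BCRB has this order whenever more than a fraction $1/(m+1)$ of the noise power is white. With a smaller white fraction it can miss the MMSE by a power of the array size, and no estimator can close the gap.

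Our constants depend on the SNR and are not optimized, and (8) is a large-array limit. The results therefore do not say how much of the gap in the particular finite experiment of [1] is due to its estimator. Also, $\mathcal J$ uses the exact score. A guarantee for its learned version would require control of the derivative of the score error, and we leave this for future work.

## Appendix

### A. Proofs of the Curvature Lemmas

#### 1) Lemma IV.1

We may assume $\varepsilon<1/36$. Let $p=e^{-\bar U}$ be the density of $T$, and put $S=1/[(\nabla^2U)^{-1}]_{ll}$. By (F1), $\mathbb E[S\mid T]\le\bar U''(T)$. Let $q_-$ and $q_+$ be the quantiles of $T$ at levels $\sqrt\varepsilon$ and $1-\sqrt\varepsilon$.

If $\bar U'(q_+)>0$, convexity gives $\sqrt\varepsilon=\int_{q_+}^\infty p\le p(q_+)/\bar U'(q_+)$. By (F2), it follows that $\bar U'(q_+)\le1/(\sigma\sqrt\varepsilon)$ in all cases. The same bound holds for $-\bar U'(q_-)$. Therefore
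$$\mathbb E[S;\,q_-\le T\le q_+]\le\frac1\sigma\int_{q_-}^{q_+}\bar U''\le\frac2{\sigma^2\sqrt\varepsilon}.$$

Each of the events
$$\{T\notin[q_-,q_+]\},\qquad\{T\in[q_-,q_+],\ 1/S<\varepsilon\sigma^2\},\qquad\{T^2<\varepsilon\sigma^2\}$$
has probability at most $2\sqrt\varepsilon$. For the second this is Markov's inequality, and for the third it is (F2). This proves the first claim. Integrating it gives
$$\mathbb E\zeta\ge\sigma^2\int_0^{1/36}(1-6\sqrt\varepsilon)\,d\varepsilon=\sigma^2/108.\qquad∎$$

#### 2) Lemma IV.2

Condition on $(\theta,V)$. Write $v_i=V_{ij}$, $y_i=a_i^T\theta+v_i$ and $\mu_i=v_i/(1+r^2)$. Completing the square shows that, for any $F\ge0$,
$$\mathbb E\big[e^{-y_i^2/2}F(y_i)\big]=\frac{e^{-v_i^2/(2(1+r^2))}}{\sqrt{1+r^2}}\ \mathbb EF\Big(\mu_i+\frac{rg}{\sqrt{1+r^2}}\Big). \tag{9}$$

*Selection of sensors.* Define
$$p_i=\tfrac12c_0(1+|\mu_i|)\,e^{-y_i^2/2-(y_i-\mu_i)^2/2}.$$
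We have $1+|\mu|\le(1+|y|)(1+|y-\mu|)$ and $(1+|u|)e^{-u^2/2}\le2$. Hence (2) gives $p_i\le D_i^{(j)}<1$ for either value of the bit.

Given $A$, draw independent $\delta_i\sim\text{Bernoulli}(p_i)$. The pairs $(a_i,\delta_i)$ are independent across $i$. Let $\mathcal S=\{i:\delta_i=1\}$ and $K=|\mathcal S|$. By (9),
$$\mathbb EK=\frac{c_0}{2\sqrt{1+2r^2}}\sum_i(1+|\mu_i|)e^{-v_i^2/(2(1+r^2))}\ge\frac{c\,\Lambda_j}{(1+r^2)^{3/2}}. \tag{10}$$
The map $D\mapsto f_\alpha(Q(D))$ is nonincreasing and convex. Therefore
$$\mathbb Ef_\alpha(Q(D^{(j)}))\le\mathbb Ef_\alpha(Q(p))\le\mathbb Ef_\alpha(Q(\delta)).$$

*The selected matrix.* Given $\delta$, the rows of $A_{\mathcal S}$ are independent Gaussian vectors. Their means may differ, but they have the common covariance $(I+2\theta\theta^T)^{-1}$. By (4),
$$Q(\delta)=A_{\mathcal S}^T(I+R_{\mathcal{SS}})^{-1}A_{\mathcal S}.$$
Since $\operatorname{Tr}R_{\mathcal{SS}}\le K\tau^2$, at least $k=\lceil K/2\rceil$ eigenvalues of $R_{\mathcal{SS}}$ are at most $2\tau^2$. Let the rows of $O$ be $k$ corresponding orthonormal eigenvectors, and put $B=OA_{\mathcal S}$. Then $Q(\delta)\succeq B^TB/(1+2\tau^2)$.

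In an orthonormal basis of $\mathbb R^d$ containing $\theta/r$, the columns of $B$ are independent Gaussian vectors with covariances $\sigma_l^2I_k$, where $\sigma_l^2\ge1/(1+2r^2)$.

Suppose that $K\ge8d$. The reciprocal of $[(B^TB)^{-1}]_{ll}$ is the squared distance from column $l$ to the span of the other columns. Given those columns, it is $\sigma_l^2$ times a noncentral $\chi^2_{k-d+1}$ variable, which stochastically dominates the central one. As $k-d-1\ge K/4$, we get
$$\mathbb E[\operatorname{Tr}Q(\delta)^{-1}\mid\delta]\le4(1+2\tau^2)(1+2r^2)\,d/K .$$
If $K<8d$, we use $f_\alpha\le\alpha\le8\alpha d/(K+1)$. In both cases,
$$\mathbb E[f_\alpha(Q(\delta))\mid\delta]\le C\big[\alpha+(1+\tau^2)(1+r^2)\big]\frac d{K+1}.$$

Finally, $K$ is a sum of independent Bernoulli variables, so
$$\mathbb E\frac1{K+1}=\int_0^1\mathbb Ex^K\,dx\le\int_0^1e^{-(1-x)\mathbb EK}dx\le\frac1{\mathbb EK}.$$
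Combining this with (10) completes the proof. ∎

### B. Proofs of the Order Bounds

#### 1) Theorem V.1

*Upper bounds.* Apply Lemma IV.1 to each coordinate of the posterior of $\theta$ and sum. This gives $\mathcal M\le108\mathcal J$. By (5), (6), Jensen's inequality and (7),
$$\mathcal J\le2\,\mathbb Ef_{r^2}(H)\le2\,\mathbb Ef_{r^2}(G)\le Cm(1+\tau^2)\,\mathbb E\big[r^2(1+r^2)^{5/2}\varphi\big],$$
where $\varphi=\min\{1,d/(r^2\Lambda)\}$.

For fixed $V$, the function $\varphi$ is nonincreasing in $r$. We apply Chebyshev's association inequality under the law of $r$ weighted by $r^2/s^2$:
$$\mathbb E[r^2(1+r^2)^{5/2}\varphi]\le s^{-2}\,\mathbb E[r^2(1+r^2)^{5/2}]\ \mathbb E[r^2\varphi]\le C(1+s^2)^{5/2}\Psi .$$

*Lower bound.* We use a van Trees argument on the sphere (cf. [18]). Reveal $(r,V)$ and condition on it, so that $\theta$ is uniform on the sphere of radius $r$. Let $\hat\theta$ be the posterior mean and $\mathcal E$ its mean squared error. Then $\mathbb E\hat\theta^T\theta=r^2-\mathcal E$.

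Let $S=\nabla_\theta\log p(X\mid\theta,V,A)$. For a fixed vector $u$, the field $P_\theta u$ has spherical divergence $-(d-1)u^T\theta/r^2$. Integration by parts and $P_\theta\theta=0$ give
$$(d-1)(1-\mathcal E/r^2)=\mathbb E[\hat\theta^TP_\theta S]=\mathbb E[(\hat\theta-\theta)^TP_\theta S].$$

The bits are independent given $(\theta,V,A)$, and $P_\theta a_i$ is independent of $a_i^T\theta$ given $\theta$. By (2) and (9),
$$\mathbb E\|P_\theta S\|^2=(d-1)\sum_{i,j}\mathbb E_g\,\iota(rg+V_{ij})\le C(d-1)\Lambda .$$
Cauchy–Schwarz now gives $(d-1)(1-\mathcal E/r^2)^2\le C\mathcal E\Lambda$. Hence either $\mathcal E\ge r^2/2$ or $\mathcal E\ge cd/\Lambda$. Averaging over $(r,V)$ proves the claim. ∎

#### 2) Theorem V.2

By (5), $\mathbb EF_B\preceq(d/s^2+mn)I$. Jensen's inequality gives the lower bound.

For the upper bound, let $\mathcal G=\{r\le2s,\ \|V_1\|^2\le4n(\beta^2+\tau^2)\}$. This event is independent of $A$, and Markov's inequality gives $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$, Jensen's inequality gives $\Lambda_1\ge ne^{-2(\beta^2+\tau^2)}$.

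By (5), $F_B\succeq\frac12\mathbb E[G\mid A,\mathcal G]$. Superadditivity of $\eta$ gives $\operatorname{Tr}G^{-1}\le f_{s^2}(Q(D^{(1)}))$. By convexity of $M\mapsto\operatorname{Tr}M^{-1}$,
$$\mathcal B\le2\,\mathbb E[f_{s^2}(Q(D^{(1)}))\mid\mathcal G].$$
The right side is at most $2s^2$, and Lemma IV.2 bounds it by $Cd/n$. ∎

### C. Proof of Theorem V.3

Let $Y_i=\min_j|V_{ij}|$. Then $\Lambda\ge\sum_ie^{-Y_i^2/(2(1+r^2))}$, and convexity of $x\mapsto1/x$ gives
$$\mathbb E\frac1\Lambda\le\frac1n\max_i\mathbb E\exp\frac{Y_i^2}{2(1+r^2)}. \tag{11}$$
The snapshots are independent, so $\mathbb P(Y_i>y)\le[2\Phi(-(y-\beta)/\tau)]^m$ for $y\ge\beta$.

If $\nu>1$, this tail is at most $e^{-\nu(y-\beta)^2/2}$, and the expectation on the right of (11) is bounded.

If $\nu=1$ and $\beta=0$, the tail is at most $Ce^{-y^2/2}/(1+y)$. Given $r$, the expectation is then at most
$$1+C\int_0^\infty e^{-r^2y^2/(2(1+r^2))}dy\le C(1+1/r).$$
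Moreover, $\mathbb E[1/r]\le C/s$ for all $d\ge2$.

In both cases $\Psi\le\min\{s^2,Cd/n\}$. Theorems V.1 and V.2 complete the proof. ∎

### D. Proof of Theorem V.4

Assume first that $\nu=m\kappa<1$. Constants may depend on all parameters except $n$.

*Step 1: Rescaling.* Define $t$ by $\Phi(-t)=1/n$, so that $t=t_n+o(1)$. Put
$$h=t\theta,\qquad e_j=\operatorname{sign}Z_j,\qquad x_j=\frac{|Z_j|}{\sqrt{1+r^2}},\qquad\lambda_j=n\Phi(-x_j).$$
Given $\theta$, the pairs $(e_j,\lambda_j)$ are independent, with density
$$\frac{\sqrt{\kappa(1+r^2)}}n\exp\Big\{\frac{(1-\kappa)x_j^2}2-\frac{\kappa r^2x_j^2}2+\kappa b_0e_jx_j\sqrt{1+r^2}-\frac{\kappa b_0^2}2\Big\}. \tag{12}$$

Let $\Omega_L=\{\|h\|\le L,\ 1/L\le\lambda_j\le L\text{ for all }j\}$. Uniformly on $\Omega_L$, we have $x_j=t+O(1/t)$ and $e^{-x_j^2/2}\sim\sqrt{2\pi}\,t\lambda_j/n$. Define
$$\omega_n=2\sqrt\kappa\,(\sqrt{2\pi}\,t)^{\kappa-1}n^{-\kappa}e^{-\kappa b_0^2/2}\cosh(\kappa b_0t),\qquad w_n=\Big(\frac d{2\pi s^2t^2}\Big)^{d/2}\omega_n^m .$$
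Uniformly on $\Omega_L$, the joint density of $(h,e,\lambda)$ is then
$$(1+o(1))\,w_n\,p_n(e)\,e^{-\nu\|h\|^2/2}\prod_j\lambda_j^{\kappa-1}, \tag{13}$$
where $p_n(e)=\prod_j e^{\kappa b_0e_jt}/(2\cosh\kappa b_0t)$ is a probability distribution on the signs.

*Step 2: The limit experiment.* Fix $(h,e,\lambda)$. Call a bit *dissenting* if $X_{ij}\ne e_j$. Given the row $a$, this has probability $\varpi_j(a)=\Phi(-|Z_j|-e_ja^T\theta)$. For each $a$,
$$n\varpi_j(a)\to\lambda_j\exp(-e_ja^Th-\|h\|^2/2).$$
Both sides have Gaussian mean $\lambda_j$, so the convergence holds in $L^1$ by Scheffé's lemma. The functions $n\varpi_j$ are therefore uniformly integrable, and
$$n\,\mathbb E[\varpi_j\varpi_l]\to0\quad\text{for all }j,l. \tag{14}$$

Compare the law of one sensor's data $(a_i,X_{i1},\dots,X_{im})$ with the following law.

- With probability $1-\sum_j\lambda_j/n$, no bit dissents and $a_i\sim\mathcal N(0,I)$.
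- With probability $\lambda_j/n$, only bit $j$ dissents and $a_i\sim\mathcal N(-e_jh,I)$.

On the patterns with a dissent, the two laws are at $L^1$ distance $o(1/n)$, by the $L^1$ convergence and (14). On the remaining pattern, their densities relative to $\mathcal N(0,I)$ differ by at most $\sum_j(\varpi_j+\lambda_j/n)$, and the second density eventually exceeds $1/2$. By (14), this pattern contributes $o(1/n)$ to the squared Hellinger distance. The whole squared Hellinger distance is thus $o(1/n)$, and the total variation distance between the $n$-fold products tends to zero.

In the comparison model, majority votes recover $e$ with probability tending to one. Given $e$, the dissent counts and the dissenting rows are sufficient, and the counts converge in total variation to Poisson variables. The limit experiment observes independent $k_j\sim\text{Poisson}(\lambda_j)$, together with $k=\sum_jk_j$ independent $\mathcal N(h,I)$ vectors. It does not depend on $e$.

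Let $\mathcal M_L=\inf_{\hat\theta}\mathbb E[\|\theta-\hat\theta\|^2;\Omega_L]$. We may require $\|t\hat\theta\|\le L$, so the rescaled loss is bounded. By (13) and dominated convergence,
$$t^2\mathcal M_L/w_n\to\mathcal K_L .$$
Here $\mathcal K_L$ is the Bayes risk for $h$ in the limit experiment, under the measure $e^{-\nu\|h\|^2/2}\prod_j\lambda_j^{\kappa-1}\,dh\,d\lambda$ restricted to $\Omega_L$.

For each observation, the unrestricted posterior measure has finite mass and second moments. Monotone convergence therefore gives $\mathcal K_L\uparrow\mathcal K_\infty$. Without the restriction, $h$ has posterior covariance $I/(k+\nu)$. A Dirichlet integral gives
$$\int\mathbb P\big(\text{Poisson}(\textstyle\sum_j\lambda_j)=k\big)\displaystyle\prod_j\lambda_j^{\kappa-1}d\lambda=\Gamma(\kappa)^m\frac{\Gamma(k+\nu)}{\Gamma(\nu)\,k!}.$$
By the binomial series,
$$\sum_{k\ge0}\frac{\Gamma(k+\nu)}{\Gamma(\nu)\,k!\,(k+\nu)}=\int_0^1x^{\nu-1}(1-x)^{-\nu}dx=\frac\pi{\sin\pi\nu}.$$
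Thus $\mathcal K_\infty=(2\pi/\nu)^{d/2}\,\Gamma(\kappa)^m\,\pi d/\sin\pi\nu$, and $\mathcal K_\infty w_n/t^2$ is asymptotic to the right side of (8).

*Step 3: Localization.* Clearly $\mathcal M\ge\mathcal M_L$. For the converse, fix a small $\delta>0$ and condition on $(X,A)$. Let $T=\theta_l$, and take $\sigma^2$ and $\zeta$ from Lemma IV.1 applied to the joint posterior of $(\theta,z)$. Then $\zeta=\min\{\theta_l^2,[G^{-1}]_{ll}\}$.

Suppose that $\mathbb P(\Omega_L^c)\le\delta$. For every real $u$, Cauchy–Schwarz and (F2) give
$$\mathbb E[(T-u)^2;\Omega_L]\ge(1-C\sqrt\delta)\,\mathbb E(T-u)^2\ge(1-C\sqrt\delta)\,\sigma^2 .$$
Suppose instead that $\mathbb P(\Omega_L^c)>\delta$. Lemma IV.1 with $\varepsilon=(\delta/12)^2$ gives $\mathbb E[\zeta;\Omega_L^c]\ge\delta^3\sigma^2/288$.

We sum over $l$, average over the data, and apply (6) and (7). The result is
$$\mathcal M\le\frac{\mathcal M_L}{1-C\sqrt\delta}+\frac{C}{\delta^3}\,\Delta_L,\qquad\Delta_L=\mathbb E\big[(1+r^2)^{5/2}\min\{r^2,d/\Lambda\};\Omega_L^c\big]. \tag{15}$$

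*Step 4: The remainder.* Mills' inequality gives $\Lambda\ge c\sum_j(1+x_j)^2\lambda_j$. Fix $\nu'\in(\nu,1)$. The region $\max_j\lambda_j>n^{\nu'}$ contributes $O(n^{-\nu'})=o(w_n/t^2)$ to $\Delta_L$.

Outside that region, all $x_j\ge ct$. Therefore
$$t^2\min\{r^2,d/\Lambda\}\le\min\{\|h\|^2,\,C/\max_j\lambda_j\}.$$
In (12) we use $\sqrt{1+r^2}\le1+r$ and the following three bounds, valid for large $n$:
$$e^{x_j^2/2}\le\frac{Cn}{t\lambda_j},\qquad e^{-\kappa r^2x_j^2/2+\kappa|b_0|rx_j}\le Ce^{-c\|h\|^2},\qquad e^{\kappa|b_0|(x_j-t)}\le\max\{1,\lambda_j^{-\kappa/2}\}.$$
The last one holds because $\lambda_j\le e^{-t(x_j-t)}$ when $x_j\ge t$.

Since $r\le\|h\|$, the integrand of $t^2\Delta_L/w_n$ on this region is at most
$$Ce^{-c\|h\|^2}\min\{1,1/\max_j\lambda_j\}\prod_j\lambda_j^{\kappa-1}\max\{1,\lambda_j^{-\kappa/2}\}.$$
For $y\ge1$, the product has integral $O(y^\nu)$ over $\{\max_j\lambda_j\le y\}$. As $\nu<1$, the displayed function is integrable. Hence $\limsup_nt^2\Delta_L/w_n\to0$ as $L\to\infty$. Letting $n\to\infty$, then $L\to\infty$, then $\delta\to0$ in (15) proves (8).

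*The critical case.* Let $\nu=1$ and $b_0\ne0$. Write $\Lambda=n\Lambda_0$, where
$$\Lambda_0=\sum_j(1+|Z_j|)e^{-Z_j^2/(2(1+r^2))}.$$
By monotone convergence, $n\Psi\uparrow d\,\mathbb E[1/\Lambda_0]$.

For large $y$, consider the event that $r\le1/y$ and $\operatorname{sign}(b_0)Z_j\in[y,y+1]$ for all $j$. Its probability is at least $cy^{-d-m}e^{-(y-|b_0|)^2/2}$, and on it $\Lambda_0\le Cye^{-y^2/2}$. Thus $\mathbb E[1/\Lambda_0]\ge cy^{-d-m-1}e^{|b_0|y}$ for all large $y$, so this expectation is infinite. Theorems V.1 and V.2 give $\mathcal M/\mathcal B\to\infty$. ∎

### E. Proof of Theorem V.5

Put $N=n/d$, so that $\Psi=\mathbb E\min\{r^2,1/(N\Lambda_0)\}$. Fix $\varepsilon\in(0,1)$.

For the upper bound, let $p=(1-\varepsilon)\min\{1,\nu(1+r^2)\}$ and $Y=\min_j|Z_j|$. Since $\mathbb P(Y>y)\le e^{-\nu y^2/2}$,
$$\mathbb E[\Lambda_0^{-p}\mid r]\le\mathbb Ee^{(1-\varepsilon)\nu Y^2/2}\le1/\varepsilon .$$
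The inequality $\min\{r^2,u\}\le(1+r^2)u^p$ then gives
$$\Psi\le\varepsilon^{-1}\,\mathbb E\big[(1+r^2)\big(N^{-(1-\varepsilon)}+N^{-(1-\varepsilon)\nu(1+r^2)}\big)\big].$$

For the lower bound, consider the event $Y^2\ge2(1+\varepsilon)(1+r^2)\log N$. For large $N$, uniformly in $r$, its conditional probability is at least $N^{-(1+\varepsilon)^2\nu(1+r^2)}$, and on it $N\Lambda_0\le\sqrt{1+r^2}$. Since $\min\{r^2,(1+r^2)^{-1/2}\}\ge r^2e^{-2r^2}$,
$$\Psi\ge\mathbb E\big[r^2e^{-2r^2}N^{-(1+\varepsilon)^2\nu(1+r^2)}\big].$$

Both bounds are evaluated by the chi-square identities
$$\mathbb Ee^{-ur^2}=(1+2us^2/d)^{-d/2},\qquad\mathbb E[r^2e^{-ur^2}]=s^2(1+2us^2/d)^{-d/2-1}.$$
Take logarithms, divide by $\log N$, and let $N\to\infty$ and then $\varepsilon\to0$. The terms with $r^2$ in the exponent of $N$ give the exponent $\chi(\gamma)$. Theorem V.1 and the bound $\mathcal M\ge\mathcal B\ge c/N$ complete the proof. ∎

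### F. Proof of Theorem V.6

*(a)* Write $\Lambda=\frac1n\sum_in\Lambda^{[i]}$, where $\Lambda^{[i]}$ collects the terms of sensor $i$. For every $R\in\mathcal R_n$, the pair $(r,n\Lambda^{[i]})$ has the law of $(r,\Lambda)$ under $R_{\rm eq}$.

The function $(r^{-2}+\Lambda/d)^{-1}$ is convex in $\Lambda$ and lies between $\frac12\min\{r^2,d/\Lambda\}$ and $\min\{r^2,d/\Lambda\}$. Hence $\Psi(R)\le2\Psi(R_{\rm eq})$, and Theorem V.1 gives the claim.

*(b)* Revealing $V$ cannot decrease the Fisher information. For every $R\in\mathcal R_n$, therefore,
$$\operatorname{Tr}F_B(R)\le\frac{d^2}{s^2}+m\sum_i\|a_i\|^2\,\mathbb E[\iota(a_i^T\theta+\tau g')\mid a_i].$$
The right side does not depend on $R$. Divided by $n$, it converges almost surely to $m\,\mathbb E[(g^2+d-1)\,\iota(rg+\tau g')]$.

By (F3), the function $u\mapsto\mathbb E\,\iota(u+\tau g')$ is even and log-concave, and so it is nonincreasing in $|u|$. Chebyshev's association inequality bounds the limit by $md\bar\iota$. The first claim follows from $\operatorname{Tr}F^{-1}\ge d^2/\operatorname{Tr}F$.

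For $R_{\rm eq}$, (5) gives $F_B\succeq m\,\mathbb E[Q(D^{(1)})\mid A]$. The range of $R_{\rm eq}^{1/2}$ is spanned by $\mathbf 1$, so (4) gives
$$\frac1n\,u^TQ(D^{(1)})u\ge\min_{v\in\mathbb R}\frac1n\sum_iD^{(1)}_i(a_i^Tu+v)^2 .$$
Given $(\theta,Z_1)$, the summands are i.i.d. By the strong law, the right side converges almost surely, uniformly over unit vectors $u$, to
$$\min_v\mathbb E_a\big[\iota(a^T\theta+Z_1)(a^Tu+v)^2\big]\ge\|P_\theta u\|^2\,\mathbb E_g\,\iota(rg+Z_1).$$
The mean of the last expression is $(1-1/d)\bar\iota$.

By Fubini's theorem, for almost every sequence of rows the convergence holds almost surely in the remaining variables. Fatou's lemma, applied along any convergent sequence of unit vectors, gives
$$\liminf_n\lambda_{\min}(F_B)/n\ge m(1-1/d)\bar\iota .$$
This proves the second claim. ∎
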